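# Wigner time-delay distribution in chaotic cavities with tunnel barriers: gap-opening and freezing transitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the random matrix model of a chaotic cavity whose $N$ channels have the same transmission probability $T$, in the classes $\beta=1,2,4$. For fixed $T\in(0,1]$ and $N\to\infty$, we prove explicit formulas for the large deviation functions of the Wigner time-delay on both sides of its mean. Above a critical delay they are the functions of the ideal cavity, up to an affine change of variable. For every $T<1$ this relation ends at a third order transition, where a gap opens in the limiting spectrum of the scattering matrix. We also show that the freezing transition survives the barrier, and find the leading finite-$N$ correction to its position.

---

A wave scattered by a cavity with $N$ open channels is described by a unitary matrix $\mathcal S(E)$. The duration of the process is measured by the Wigner-Smith matrix $Q=-i\mathcal S^\dagger\partial_E\mathcal S$ [1]. The Wigner time-delay $\tau_{\rm W}=\frac1N\operatorname{Tr}Q$ is proportional to the density of states of the open system. When the dynamics is chaotic, its statistics are described by random matrix theory (see the reviews [2]). We measure times in units of the Heisenberg time and denote by $p_N(s)$ the density of $\hat s=N\tau_{\rm W}$, a variable of mean $1$.

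For ideal contacts, Brouwer, Frahm and Beenakker showed that the eigenvalues of $Q^{-1}$ form a Laguerre ensemble [3], from which cumulants of $\hat s$ were computed in [4]. Texier and Majumdar [5] obtained the large deviations of $\hat s$ by a Coulomb gas saddle point. They found a collective regime for $s<1$, a regime dominated by one narrow resonance for $s>1$, and a freezing transition between them at $s_N\simeq1+(2\ln N/N)^{1/2}$. They left the effect of tunnel barriers as an open question.

With barriers, the variance has long been known [6], and higher moments were studied for $\beta=2$ in [7]. The joint law of the scattering and time-delay matrices was derived in [8,9]. Grabsch, Savin and Texier [9] deduced the limiting behaviours of $p_N$ for $NT\ll1$, and noted that the distribution at arbitrary $T$ was unknown. The difficulty is that $\hat s$ is no longer a linear statistic of a Laguerre gas.

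In this Letter we solve the large deviation problem at fixed $T\in(0,1]$, for equivalent channels and $\beta\in\{1,2,4\}$. Set
$$r=\sqrt{1-T},\qquad \kappa=\frac{1-r}{1+r},\qquad m=\frac{\beta N}{2}.$$
The model is the joint law of $\mathcal S$ and of the inverse $\boldsymbol\Gamma>0$ of the symmetrised Wigner-Smith matrix [9, Eq. (9)]:
$$P(\mathcal S,\boldsymbol\Gamma)\propto|\det(1-r\mathcal S)|^{2m}(\det\boldsymbol\Gamma)^{m}\,e^{-\frac{\beta}{2T}\operatorname{Tr}\{(1-r\mathcal S)(1-r\mathcal S^\dagger)\boldsymbol\Gamma\}},\qquad \hat s=\operatorname{Tr}\boldsymbol\Gamma^{-1}.\tag{1}$$
The reference measures are the circular ensemble and the Lebesgue measure. Kramers pairs are counted once.

For $\sigma>1$ define
$$s_0(\sigma)=\frac{2\sigma^2+3\sigma-1}{\sigma^2(\sigma+3)},\qquad \phi_0(\sigma)=\frac{(\sigma-1)^2}{2(\sigma+1)}+\frac12\ln\sigma-2\ln\frac{\sigma+3}{4}.$$

**Theorem 1.** *Fix $\beta\in\{1,2,4\}$ and $T\in(0,1]$. For each $0<s<1$,*
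$$p_N(s)=\exp\Big\{-\frac{\beta N^2}{2}\,\Phi_T(s)+o(N^2)\Big\},$$
*where $\Phi_T$ is given, as $\sigma$ runs over $(1,\infty)$, by*
$$s=1+\frac{s_0(\sigma)-1}{T},\qquad \Phi_T=\phi_0(\sigma)\qquad\text{if } r\sigma\le1,\tag{2}$$
$$s=\frac{2\kappa(\sigma+2)}{(\sigma-1)(\sigma+3)},\qquad \Phi_T=\phi_0(\sigma)+\frac12\ln\frac{r(\sigma+1)^2}{\sigma(1+r)^2}\qquad\text{if } r\sigma\ge1.\tag{3}$$
*For $T<1$ the two branches meet at*
$$s_*=\frac{2r(1+2r)}{(1+r)(1+3r)},$$
*where $\Phi_T$ is $C^2$ and $\Phi_T'''$ jumps. Conditionally on $\hat s\le s$, the empirical distribution of the eigenphases $\varphi_j$ of $\mathcal S$ converges in probability to a law with support*
$$\Big\{\varphi:\ |1-re^{i\varphi}|\le(1-r)\frac{\sigma+1}{\sigma-1}\Big\}.\tag{4}$$
*This is the whole circle for $s\ge s_*$. For $s<s_*$ it has a gap around $\varphi=\pi$.*

**Theorem 2.** *Under the same assumptions, for each $s>1$,*
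$$p_N(s)=N^{-\beta N/2}\exp\Big\{-\frac{\beta N}{2}\big[\ln\big(T(s-1)\big)-1-2\ln2\big]+o(N)\Big\},\tag{5}$$
*and for each $z>0$,*
$$\ln p_N\Big(1+z\sqrt{\tfrac{\ln N}{N}}\Big)=-\frac{\beta N\ln N}{2}\Big[\min\Big(\frac{T^2z^2}{4},\frac12\Big)+o(1)\Big].\tag{6}$$

At $T=1$ these are the regimes found in [5]; the new content is the case $T<1$. By (6), the freezing transition moves to $s_N\simeq1+T^{-1}(2\ln N/N)^{1/2}$. Equation (2) states that
$$\Phi_T(s)=\Phi_1\big(1+T(s-1)\big)\qquad\text{for } s_*<s<1,$$
and (5), (6) obey the same rule. The rule ends at $s_*$, through a transition of Gross-Witten-Wadia type [10] that has no counterpart for ideal contacts. As $T$ decreases from $1$ to $0$, $s_*$ increases from $0$ to $3/4$.

Expanding (2) and (3) gives the limiting behaviours
$$\Phi_T(s)\simeq\tfrac14T^2(1-s)^2\qquad(s\to1),$$
$$\Phi_T(s)=\frac{\kappa}{s}+\ln\frac{s}{\kappa}+\ln\frac{8\sqrt r}{1+r}-\frac32+O(s)\qquad(s\to0,\ T<1),$$
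$$\Phi_1(s)=\frac1s+\frac32\ln s+\frac52\ln2-\frac94+O(s)\qquad(s\to0).$$
The first agrees with the variance $4/(\beta N^2T^2)$ of [6]. The second matches, at order $N^2$, the weak coupling form $\tau^{-\beta N^2/2-3/2}e^{-\beta NT/8\tau}$ of [9]. The third agrees with [5], except that $9/4$ replaces the constant $5/2$ given there.

Below, $C$ and the $O(\cdot)$ terms depend only on $\beta$ and $T$.

### *Two independent ensembles.–*

Put $A=(1-r\mathcal S)(1-r\mathcal S^\dagger)/T$ and $X=A^{1/2}\boldsymbol\Gamma A^{1/2}/N$. Define $\theta_j$ by $e^{i\theta_j}=(r-e^{i\varphi_j})/(1-re^{i\varphi_j})$. The eigenvalues of $A$ are $a_j=a(\theta_j)$, where
$$a(\theta)=\frac{T}{|1-re^{i\theta}|^2}=1+2\sum_{k\ge1}r^k\cos k\theta\in[\kappa,1/\kappa].$$
We have $d\varphi_j=a_j\,d\theta_j$ and $|e^{i\varphi_j}-e^{i\varphi_k}|=\sqrt{a_ja_k}\,|e^{i\theta_j}-e^{i\theta_k}|$. These factors cancel the Jacobian $(\det A)^{-1-\beta(N-1)/2}$ of the passage from $\boldsymbol\Gamma$ to $X$. Hence $X$ and the $\theta_j$ are independent, with densities proportional to $(\det X)^me^{-m\operatorname{Tr}X}$ and $\prod_{j<k}|e^{i\theta_j}-e^{i\theta_k}|^\beta$, and
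$$\hat s=\frac1N\operatorname{Tr}AY,\qquad Y=X^{-1}.$$
The law of $X$ is rotation invariant, so we may take $A$ diagonal.

Two elementary facts will be used repeatedly. First, let $E\ge0$ be a fixed nonzero matrix. Let $G(X)$ be smooth and bounded, with directional derivative $\partial_EG$ bounded or of constant sign. Each line $X+tE$ meets the positive cone in a half-line, at both ends of which the density vanishes. Integration by parts gives
$$m\big\langle G\operatorname{Tr}E(Y-1)\big\rangle=-\langle\partial_EG\rangle.\tag{7}$$
In particular $\langle Y\rangle=1$ and $\langle\hat s\rangle=1$.

Second, $m\operatorname{Tr}X$ is a Gamma variable of shape $K=N+m(2N-1)$, independent of $\xi=\hat s\,m\operatorname{Tr}X$. Thus $p_N(s)=\langle(\xi/s)^Ke^{-\xi/s}\rangle/(s\,\Gamma(K))$ is continuous, and
$$s^{K+1}p_N(s)\ \text{ is increasing},\qquad K=O(N^2).\tag{8}$$

### *Integration over the Wishart matrix.–*

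Let $\nu$ be a compactly supported probability measure in the variable $b\ge0$. For $q>0$ write $y=\sqrt{b+q^2}$ and $\tilde\nu=\nu-2\delta_{b=0}$, and define
$$F(\nu,q)=2\int y\,d\tilde\nu+\frac12\iint\ln(y+y')\,d\tilde\nu\,d\tilde\nu'+q^2+\frac34 .$$
Since $\partial_qy=q/y$,
$$\partial_qF=\frac q2\,\chi^2,\qquad \chi=2+\int\frac{d\tilde\nu}{y}.\tag{9}$$
The function $q\chi=2q-2+\int(q/y)\,d\nu$ has $q$-derivative at least $2$. It has a unique zero $q_\nu$, which lies in $[\frac12,1)$. Set $F(\nu)=F(\nu,q_\nu)$.

**Lemma 1.** *For $b_1,\dots,b_N\ge0$, let*
$$\psi(b)=-\frac1m\ln\big\langle e^{-m\sum_ib_iY_{ii}}\big\rangle,\qquad\tilde\psi(b)=NF\Big(\frac1N\sum_i\delta_{b_i}\Big).$$
*Then $|\psi-\tilde\psi|\le\frac6N\sum_ib_i$.*

Planar solutions of this form, and the Schwinger-Dyson method that produces them, go back to Brézin and Gross [11]; see [12] for the model with a logarithmic term. We obtain the error bound from a maximum principle.

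*Proof.* We first derive an exact equation for $\psi$. Let $\langle\cdot\rangle_b$ be the average tilted by $e^{-m\sum b_iY_{ii}}$. Equation (7), with $E$ the projector on the $i$-th coordinate, gives
$$\langle Y_{ii}\rangle_b+\sum_jb_j\langle|Y_{ij}|^2\rangle_b=1.$$
The function $\psi$ is continuous, and smooth in those variables that are positive. For $b_i>0$ we have $\langle Y_{ii}\rangle_b=\partial_i\psi$ and $\langle Y_{ii}^2\rangle_b=(\partial_i\psi)^2-\partial_i^2\psi/m$.

Now let $b_i\ne b_j$ be positive. Add to $B=\operatorname{diag}(b)$ the entries $\epsilon\omega$ and $\epsilon\bar\omega$ at positions $(i,j)$ and $(j,i)$, where $\omega$ is one of the $\beta$ basis units of $\mathbb R$, $\mathbb C$ or $\mathbb H$. To second order, the eigenvalues $b_i,b_j$ move by $\pm\epsilon^2/(b_i-b_j)$. The average $\langle e^{-m\operatorname{Tr}BY}\rangle$ depends only on the eigenvalues of $B$. Comparing the $\epsilon^2$ terms and summing over $\omega$ gives
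$$\langle|Y_{ij}|^2\rangle_b=-\frac1N\,\frac{\partial_i\psi-\partial_j\psi}{b_i-b_j}.$$
Therefore, when $b_i>0$,
$$\mathcal D_i\psi:=\partial_i\psi+b_i\Big[(\partial_i\psi)^2-\frac{\partial_i^2\psi}{m}\Big]-\frac1N\sum_{j\ne i,\ b_j>0}b_j\frac{\partial_i\psi-\partial_j\psi}{b_i-b_j}=1.$$
At $b_i=b_j$ the quotient stands for its limit $\frac12(\partial_i-\partial_j)^2\psi$.

Next we show that $\tilde\psi$ nearly solves this equation. By (9), $\partial_i\tilde\psi=w(b_i)$, where
$$w(b)=\frac1{2y}\Big(2+\int\frac{d\tilde\nu'}{y+y'}\Big)=-\frac12\int\frac{d\tilde\nu'}{y'(y+y')}.\tag{10}$$
The second form uses $\chi=0$. Symmetrising in the integration variables gives $\int w\,d\tilde\nu=-\frac14(\int d\tilde\nu/y)^2=-1$ and
$$\int\frac{w(b)-w(b')}{b-b'}\,d\tilde\nu'=\frac12\iint\frac{d\tilde\nu'\,d\tilde\nu''}{y''(y'+y'')(y+y')(y+y'')}=w(b)^2.$$
As $\tilde\nu$ has mass $-1$, it follows that
$$\int b'\,\frac{w(b)-w(b')}{b-b'}\,d\nu'=bw^2+w-1.$$
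Hence $\mathcal D_i\tilde\psi-1=b_iw'(b_i)/N-b_i\partial_i^2\tilde\psi/m$. To bound this, write
$$w(b_i)=\frac1{y_i}-\frac1{y_i(y_i+q)}+\frac1{2N}\sum_j\frac1{y_i(y_i+y_j)}.$$
Since $y_j\ge q\ge\frac12$, the three terms have sizes at most $2$, $2$ and $1$, and $w>0$. Differentiating $q\chi=0$ gives $0\le b_i\partial_i\ln q\le b_i/(4Ny_i^3)\le\frac12$. It follows that $0\le b_i\partial_i\ln y_j\le\frac12$ for all $j$. So $|b_i\partial_i^2\tilde\psi|\le2$, and likewise $|b_iw'(b_i)|\le2$. We conclude that $|\mathcal D_i\tilde\psi-1|\le6/N$.

Finally fix $\epsilon>6/N$ and consider $\Delta=\pm(\psi-\tilde\psi)-\epsilon\sum b_i$. The function $\tilde\psi$ is sublinear at infinity. So is $\psi\ge0$, because the event $\max_iY_{ii}<\eta$ has positive probability for each $\eta>0$. Thus $\Delta$ attains its maximum on the closed orthant.

Suppose that $b_i>0$ at the maximum. There, in the positive variables, the gradient of $\Delta$ vanishes and its Hessian is nonpositive. Therefore
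$$\pm(\mathcal D_i\psi-\mathcal D_i\tilde\psi)\ge\epsilon\big[1+b_i(\partial_i\psi+\partial_i\tilde\psi)\big]\ge\epsilon,$$
a contradiction. The maximum is thus at $b=0$, where $\Delta=0$. ∎

### *Coulomb gas.–*

The empirical measure of the $\theta_j$ satisfies a large deviation principle [13], with speed $mN$ and good rate function
$$\Sigma[\rho]=-\iint\ln|e^{i\theta}-e^{i\theta'}|\,d\rho\,d\rho'=\sum_{k\ge1}\frac{|\rho_k|^2}{k}.$$
Here the $\rho_k$ are the Fourier coefficients of $\rho$. Given $\mu>0$, let $\nu$ be the image of $\rho$ under $b=\mu a(\theta)$. Then $F(\nu)$ is weakly continuous in $\rho$. Lemma 1 and Varadhan's lemma [14] give
$$\Lambda(\mu):=-\lim_{N\to\infty}\frac{\ln\langle e^{-mN\mu\hat s}\rangle}{mN}=\min_\rho\mathcal E_\mu[\rho],\qquad\mathcal E_\mu[\rho]=\Sigma[\rho]+F(\nu).\tag{11}$$

Assume $T<1$ for now. Symmetrising a measure $\rho$ that is not even preserves $\nu$ and strictly lowers a finite $\Sigma$, so minimisers are even. For even $\rho$,
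$$\Sigma=-\frac12\iint\ln|2\cos\theta-2\cos\theta'|\,d\rho\,d\rho',\qquad|2\cos\theta-2\cos\theta'|=\frac{T\mu}{r}\,\frac{|y^2-y'^2|}{bb'}.$$
The factor $y+y'$ cancels the interaction in $F$, and we are left with an ordinary logarithmic gas:
$$\Sigma+F(\nu,q)=-\frac12\iint\ln|y-y'|\,d\nu\,d\nu'+\int W\,d\nu+\text{const},\qquad W(y)=2y+\ln\frac{y-q}{y+q}.\tag{12}$$
The constant depends only on $q,\mu,T$. The charges are confined to $b\in[\mu\kappa,\mu/\kappa]$.

The parameter $q=q_\nu$ depends on the measure, but this does not destroy convexity. Take a segment $(\rho_\lambda)_{0\le\lambda\le1}$ between two distinct even measures of finite energy. Let $\mathcal G(\lambda,q)$ be the value of (12), a smooth function. The zero of $\partial_q\mathcal G$ in (9) is double, so both $\partial_q\mathcal G$ and $\partial_\lambda\partial_q\mathcal G$ vanish at $q=q_\nu$. Hence
$$\frac{d\mathcal E_\mu}{d\lambda}=\partial_\lambda\mathcal G,\qquad\frac{d^2\mathcal E_\mu}{d\lambda^2}=\partial_\lambda^2\mathcal G>0.$$
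The last quantity is positive because it is the logarithmic energy of a nonzero neutral measure.

Consequently, an even $\rho$ of finite energy is the unique minimiser as soon as, with $q=q_\nu$, the potential
$$U(y)=W(y)-\int\ln|y-y'|\,d\nu'$$
is constant on the support of $\nu$ and no smaller on the rest of the allowed interval.

### *Optimal distribution.–*

We now exhibit this measure. For $\sigma>1$ set
$$u=\min\Big(r,\frac1\sigma\Big),\quad t=\frac{\sigma}{\sigma+1},\quad D=1-\frac4{(\sigma+1)^2},\quad\mu_0=\frac{\sigma^2D}{4},$$
$$\mu=\frac{\mu_0(1-u)^2}{\kappa},\qquad q=t\sqrt{1-u^2D},\qquad y_\pm=\frac\sigma2(1\pm uD).\tag{13}$$
Using $t^2=\sigma^2(1-D)/4$, one checks that
$$b_\pm:=y_\pm^2-q^2=\mu_0(1\pm u)^2,\qquad R_\pm:=\sqrt{(y_-\mp q)(y_+\mp q)}=\frac{q(\sigma+1)}2\mp t.$$
Thus $b_-=\mu\kappa$ is at the lower wall. Also $b_+\le\mu/\kappa$, with equality exactly when $r\sigma\le1$. Introduce
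$$M(y)=1+\sigma-2y+\frac{R_+}{y-q}-\frac{R_-}{y+q}=\frac{y\,\Pi(y)}{y^2-q^2},$$
where $\Pi(y)=(1+\sigma)y-2(y^2-q^2)-2t$. The polynomial $\Pi$ is concave, and
$$\Pi(y_\pm)=\tfrac12\sigma D\,(1\pm u)(1\mp u\sigma)\ge0.\tag{14}$$
Therefore
$$d\nu=\frac{M(y)\,dy}{\pi\sqrt{(y-y_-)(y_+-y)}},\qquad y_-<y<y_+,\tag{15}$$
is a positive measure of finite energy.

Consider $\Omega(y)=W'(y)+M(y)/\sqrt{(y-y_-)(y-y_+)}$, where the root behaves as $y$ at infinity. The root equals $-R_\pm$ at $y=\pm q$, so the poles there cancel. At infinity,
$$\Omega(y)=\frac1y+\frac{2q+\sigma/2-2t-(\sigma uD)^2/4}{y^2}+\cdots.\tag{16}$$
By its jump across $[y_-,y_+]$, $\Omega$ is the Cauchy transform $\int d\nu'/(y-y')$. The required properties follow:

- By (16), $\nu$ has mass one.
- Since $M(0)=0$, we have $-\int d\nu/y=W'(0)=2-2/q$. This is $\chi=0$, so $q=q_\nu$.
- On the support, $U'=W'-\operatorname{Re}\Omega=0$.
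- If $r\sigma>1$, then $\Pi(y_+)=0<\Pi(y_-)$ by (14). For $y>y_+$ we then have $\Pi<0$, so $U'>0$.

The even measure $\rho_\sigma$ with image (15) is thus the unique minimiser in (11). For $T=1$ the minimiser is uniform and $\nu$ is the point mass at $y_\pm=\sigma/2$. In that case $q=t$ solves $\chi=0$, and (13) and (16) still hold.

Define $s(\sigma)$ as the derivative of $\mathcal E_\mu[\rho_\sigma]$ in $\mu$ at fixed $\rho_\sigma$. By (10) and $\int w\,d\tilde\nu=-1$,
$$\mu s=\int(y^2-q^2)\,w\,d\tilde\nu=\int y\,d\nu-2q+\frac14+q^2.$$
Reading $\int y\,d\nu$ from (16), we obtain
$$\mu s=\frac\sigma2-2t+t^2+\frac14-u^2\mu_0=\mu_0\big(s_0(\sigma)-u^2\big).$$
For $u=r$ and $u=1/\sigma$, this gives the expressions for $s$ in (2) and (3).

### *Large deviations for $s<1$ – Gap-opening transition.–*

On the two branches we have
$$\mu=\frac{T\sigma^2(\sigma-1)(\sigma+3)}{4(\sigma+1)^2},\qquad-\frac{ds}{d\sigma}=\frac{2[(\sigma+1)^3-4]}{T\sigma^3(\sigma+3)^2}\qquad(r\sigma\le1),\tag{17}$$
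$$\mu=\frac{(\sigma-1)^3(\sigma+3)}{4\kappa(\sigma+1)^2},\qquad-\frac{ds}{d\sigma}=\frac{2\kappa(\sigma^2+4\sigma+7)}{(\sigma-1)^2(\sigma+3)^2}\qquad(r\sigma\ge1).\tag{18}$$
So $\mu$ increases continuously from $0$ to $\infty$, while $s$ decreases continuously from $1$ to $0$.

The concave function $\Lambda$ is touched from above at $\mu(\sigma)$ by $\mu\mapsto\mathcal E_\mu[\rho_\sigma]$. Hence $s(\sigma)$ is a supergradient there. As it varies continuously, $\Lambda$ is $C^1$ and $\Lambda'=s$.

Put $\Phi_T=\Lambda-\mu s$. Under the law tilted by $e^{-mN\mu\hat s}$, differentiability of $\Lambda$ implies that $\hat s\to s$ in probability. Together with Chernoff's bound, this gives for every $\eta>0$
$$\mathbb P(\hat s\le s)\le e^{-mN[\Phi_T(s)+o(1)]},\qquad\mathbb P(|\hat s-s|<\eta)\ge e^{-mN[\Phi_T(s)+\mu\eta+o(1)]}.$$
By (8),
$$\Big(1-\frac\eta s\Big)^{K+1}\mathbb P(s-\eta<\hat s<s)\le\eta\,p_N(s)\le\Big(1+\frac\eta s\Big)^{K+1}\mathbb P(\hat s\le s+\eta).$$
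Let $N\to\infty$ and then $\eta\to0$. Since $\Phi_T$ is continuous, it is the rate of both $p_N(s)$ and $\mathbb P(\hat s\le s)$.

To compute it, use $d\Phi_T=-\mu\,ds$ and $\Phi_T(1^-)=0$. The latter holds because $0\le\Lambda(\mu)\le\mu$ by Jensen's inequality. Equations (17) and (18) give
$$\frac{d\Phi_T}{d\sigma}=\frac12-\frac2{\sigma+3}-\frac2{(\sigma+1)^2}+\begin{cases}1/(2\sigma),&r\sigma<1,\\ 1/(\sigma+1),&r\sigma>1.\end{cases}$$
Integration yields (2) and (3).

On both branches one finds
$$\Phi_T''=-\frac{d\mu}{ds}=4\mu^2\,\frac{\sigma+1}{(\sigma-1)^2}.\tag{19}$$
Thus $\Phi_T$ is $C^2$ and $\mu$ is a $C^1$ function of $s$. At $\sigma=1/r$, however, the slopes $ds/d\sigma$ in (18) and (17) have ratio $\sigma(\sigma^2+4\sigma+7)/[(\sigma+1)^3-4]>1$. The last factor in (19) has nonzero derivative in $\sigma$, so $\Phi_T'''$ jumps at $s_*=s(1/r)$.

Finally, let $\mathcal K$ be a closed set of measures not containing $\rho_\sigma$. By Lemma 1 and the large deviation upper bound, the probability that $\hat s\le s$ and that the empirical measure of the $\theta_j$ lies in $\mathcal K$ is at most
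$$\exp\big\{-mN\big[\min\nolimits_{\mathcal K}\mathcal E_\mu-\mu s+o(1)\big]\big\}.$$
By uniqueness of the minimiser, this is negligible compared with $\mathbb P(\hat s\le s)$. The support of $\rho_\sigma$ is $\{\mu a\le b_+\}$. Since $a=|1-re^{i\varphi}|^2/T$, this is (4). Theorem 1 is proved. ∎

### *Small eigenvalues and bulk fluctuations.–*

For $s>1$ we follow the picture of [5], in which one charge leaves the bulk. We need separate estimates for that charge and for the bulk. Let $x_1<\dots<x_N$ be the eigenvalues of $X$.

**Lemma 2.** *There is a constant $C_0$ such that $\mathbb P(x_k\le v)\le(C_0v)^{km}$ for all $k$ and all $v\le1$. Moreover, uniformly in $v\le N^{-1/2}$,*
$$\mathbb P(x_1\le v)=(4e)^m\,v^{m+1}e^{o(N)}.\tag{20}$$

*Proof.* Let $Z_j$ be the partition function of $l=N-j$ ordered charges with weight $x^pe^{-mx}$, where $p=m+\beta j$. The Laguerre-Selberg integral [15] reads
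$$Z_j=m^{-l(p+1)-\beta l(l-1)/2}\prod_{i=0}^{l-1}\frac{\Gamma(p+1+i\beta/2)\,\Gamma((i+1)\beta/2)}{\Gamma(\beta/2)}.$$
Hence
$$\frac{Z_{j+1}}{Z_j}=\frac{m^{p+1}\,\Gamma(\beta/2)\,\Gamma(p+1+l\beta/2)}{\Gamma(l\beta/2)\,\Gamma(p+1)\,\Gamma(p+1+\beta/2)}.$$
By Stirling's formula this ratio is at most $C_0^m$, and it equals $(4e)^me^{o(N)}$ for $j=0$.

On the event $x_k\le v$, bound $x_j-x_i$ by $1$ if $i<j\le k$, and by $x_j$ if $i\le k<j$. This gives $\mathbb P(x_k\le v)\le v^{k(m+1)}Z_k/Z_0$, which proves both upper bounds.

The density of $x_1$ at $v$ is $(Z_1/Z_0)\,v^me^{-mv}\langle\prod_j(1-v/x_j)_+^\beta\rangle$, with the average taken in the gas $Z_1$. By the same argument, all charges of that gas exceed a small constant with probability at least $\frac12$. The average is therefore $e^{-o(N)}$, and (20) follows. ∎

Fix $c>0$ with $2c<3-2\sqrt2$ and $2cC_0\le e^{-2}$. Let $n$ be the number of eigenvalues below $2c$. Then
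$$\mathbb P(n\ge k)\le e^{-2km},\qquad\langle e^{mn}\rangle\le3.\tag{21}$$
Choose a smooth bounded function $f$ on $[0,\infty)$, with $0\le f(x)\le1/x$ and $f(x)=1/x$ for $x\ge c$. Let $\alpha_i\in[\kappa,1/\kappa]$ be the diagonal entries of $A$ in the eigenbasis of $X$. They are independent of the $x_j$, and
$$\hat s=s_{\rm b}+\frac1N\sum_{x_i<c}\alpha_i\Big(\frac1{x_i}-f(x_i)\Big),\qquad s_{\rm b}=\frac1N\operatorname{Tr}Af(X).\tag{22}$$
We write $\bar a=\frac1N\operatorname{Tr}A$ and $\overline{a^2}=\frac1N\operatorname{Tr}A^2$.

**Lemma 3.** *If $\sqrt N\ll|\lambda|\ll N$, then*
$$\ln\langle e^{\lambda N(\bar a-1)}\rangle=\frac{2r^2\lambda^2}{\beta T^2}+O(N),\qquad\ln\langle e^{\lambda N(s_{\rm b}-1)}\rangle=\frac{2\lambda^2}{\beta T^2}+o(\lambda^2).$$

*Proof of the first estimate.* Relative to the uniform law, the circular ensemble has normalisation $\Gamma(1+m)/\Gamma(1+\beta/2)^N=N^me^{O(N)}$ [15]. Let $\varsigma=1-1/N$ and $P_k=\sum_je^{ik\theta_j}$. The inequality $\varsigma|1-e^{i\theta}|^2\le|1-\varsigma e^{i\theta}|^2$ bounds the normalised density by
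$$\exp\Big\{-\frac\beta2\sum_k\frac{\varsigma^k|P_k|^2}{k}+O(N)\Big\}.$$
We have $N(\bar a-1)=2\operatorname{Re}\sum_kr^kP_k$ and $\sum_kkr^{2k}=r^2/T^2$. Maximising over each $P_k$ gives the upper bound.

For the lower bound, let $\rho$ have Fourier coefficients $\rho_k=\lambda kr^k/m$. Its density tends uniformly to $1/2\pi$. Cut the circle into $N$ arcs of $\rho$-mass $1/N$. Restrict the integral to one charge per arc, in any of the $N!$ orders, and apply Jensen's inequality with each charge distributed as $N\rho$ on its arc. The entropy cost is $O(N)$. The arcs have length $O(1/N)$, so the mean of $\sum_{j\ne k}\ln|e^{i\theta_j}-e^{i\theta_k}|$ is at least $-N^2\Sigma[\rho]+N\ln N-O(N)$. We obtain the lower bound
$$2\lambda N\sum_kr^k\rho_k-mN\,\Sigma[\rho]-O(N)=\frac{2r^2\lambda^2}{\beta T^2}-O(N).$$

*Proof of the second estimate.* We first work at fixed $A$, with any $|\lambda|\le N$. Put $H=\operatorname{Tr}Af(X)$ and $J=\operatorname{Tr}(Af(X))^2$.

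The Cholesky factor $L$ of $X=LL^\dagger$ has a density equal to $e^{-m\|L\|^2}$ times a log-concave function. Therefore [16], for Lipschitz $G$ and real $\zeta$,
$$\ln\langle e^{\zeta(G-\langle G\rangle)}\rangle\le\frac{\zeta^2\|G\|_{\rm Lip}^2}{4m}.\tag{23}$$
The function $x\mapsto f(x^2)$ is Lipschitz, so $L\mapsto f(LL^\dagger)$ is $C$-Lipschitz in Hilbert-Schmidt norm. For $G=H$ or $G=J$, the right side of (23) is thus at most $C\zeta^2$.

Let $\langle\cdot\rangle_\lambda$ be the average tilted by $e^{\lambda H}$. By (23) and convexity of the left side in $\zeta$, the tilted law has relative entropy $h\le C\lambda^2$. The inequality $\langle G\rangle_\lambda\le h+\ln\langle e^G\rangle$, combined with (21) and (23), gives
$$\langle n\rangle_\lambda\le C\,\frac{1+\lambda^2}{N},\qquad|\langle J\rangle_\lambda-\langle J\rangle|\le C|\lambda|.\tag{24}$$

Take a smooth $\gamma$ with $1_{[0,c]}\le\gamma\le1_{[0,2c)}$. Integration by parts in the eigenvalues gives
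$$\Big\langle\sum_i\Big[\gamma'(x_i)+\gamma(x_i)\Big(\frac m{x_i}-m+\lambda\alpha_if'(x_i)\Big)\Big]+\beta\sum_{i<j}\frac{\gamma(x_i)-\gamma(x_j)}{x_i-x_j}\Big\rangle_\lambda=0.$$
All terms except $m\sum\gamma(x_i)/x_i$ are $O(Nn)$. Hence $0\le\langle\operatorname{Tr}AY-H\rangle_\lambda\le C\langle n\rangle_\lambda$. Also, in the eigenbasis of $X$,
$$\partial_AH=\sum_{i,j}|A_{ij}|^2\,\frac{f(x_i)-f(x_j)}{x_i-x_j}=-J+O(n).$$
Insert these two estimates and (24) into (7), with $E=A$ and $G=e^{\lambda H}$. The result is
$$\langle H\rangle_\lambda-N\bar a=\frac\lambda m\langle J\rangle+O\Big(\frac{1+\lambda^2}{N}\Big).\tag{25}$$

It remains to evaluate $\langle J\rangle=\sum_{i,j}a_ia_j\langle|f(X)_{ij}|^2\rangle$. The spectrum of $X$ tends to the Marčenko-Pastur law on $[3-2\sqrt2,3+2\sqrt2]$ [17], under which $1/x$ and $1/x^2$ have means $1$ and $2$. By (23), $f(X)_{11}$ has variance $O(1/N)$. By invariance, $\langle f(X)_{11}^2\rangle\to1$ and $N\langle|f(X)_{12}|^2\rangle\to1$. So $\langle J\rangle/N=\overline{a^2}+\bar a^2+o(1)$, uniformly in $A$.

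Integrating (25), we find in the range of the lemma that
$$\ln\langle e^{\lambda(H-N\bar a)}\rangle=\frac{\lambda^2}{\beta}\big(\overline{a^2}+\bar a^2\big)+o(\lambda^2).$$
Now average over $A$. The quantity $\overline{a^2}+\bar a^2$ deviates from $2/T$ by more than a fixed $\eta$ with probability exponentially small in $N^2$, while all exponents involved are $o(N^2)$. We may therefore replace it by $2/T$. The first estimate and $r^2+T=1$ conclude the proof. ∎

### *Large deviations for $s>1$ – Freezing transition.–*

The barrier enters the weight of the isolated charge through the estimate
$$\langle\alpha_1^m\rangle=T^{-m}e^{o(N)}.\tag{26}$$
To prove it, write $\alpha_1=\sum a_jg_j/\sum g_j$ in law, with independent Gamma variables $g_j$ of shape $\beta/2$. The ratio is independent of its denominator. So $\Xi=\frac1m\sum a_jg_j$ satisfies
$$\langle\Xi^m\rangle=\langle\alpha_1^m\rangle\frac{\Gamma(2m)}{m^m\Gamma(m)}=\langle\alpha_1^m\rangle\,(4/e)^me^{o(N)}.$$
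Let $g=(\kappa+\kappa^{-1})/2$. The empirical measure of the $\theta_j$ concentrates at speed $N^2$, so for $\zeta<\kappa$,
$$\frac1m\ln\langle e^{m\zeta\Xi}\rangle\to\ell(\zeta)=-\int\ln(1-\zeta a)\frac{d\theta}{2\pi}=-\ln\frac{T\big(g-\zeta+\sqrt{1-2g\zeta+\zeta^2}\big)}{2}.$$
At $\zeta=1/(2g)<\kappa$ we have $\ell=\ln(4\zeta/T)$ and $\ell'=1/\zeta$. Under the corresponding tilt, $\Xi$ tends to $1/\zeta$ in probability. This is exactly the point where $\Xi^me^{-m\zeta\Xi}$ takes its maximum $(e\zeta)^{-m}$. Hence $\langle\Xi^m\rangle=(4/eT)^me^{o(N)}$, which proves (26).

We first establish (5) and (6) with $\mathbb P(\hat s>s)$ in place of $p_N(s)$.

Fix $s>1$ and a small $\eta>0$. Consider the three events
$$n\ge\ln^2N,\qquad x_2\le N^{-2/3},\qquad|s_{\rm b}-1|>\eta.$$
By (21), Lemma 2, and Lemma 3 with $\lambda=\pm N^{2/3}$, their total probability is at most $N^{-4m/3}e^{O(N)}$. This is negligible on the scale of (5). Outside these events, (22) gives $|\hat s-1-\alpha_1/(Nx_1)|\le2\eta$ for large $N$. By (20), (26) and independence, for fixed $\delta>0$,
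$$\mathbb P\Big(\frac{\alpha_1}{Nx_1}>\delta\Big)=\Big(\frac{4e}{NT\delta}\Big)^me^{o(N)}.$$
Taking $\delta=s-1\pm2\eta$ and then $\eta\to0$ gives the right side of (5).

Now let $s=1+z\sqrt{\ln N/N}$. Lemma 3, with $\lambda$ of order $\sqrt{N\ln N}$, and the Gärtner-Ellis theorem [14] give
$$\mathbb P(s_{\rm b}>s)=N^{-m[T^2z^2/4+o(1)]}.\tag{27}$$
Since $\hat s\ge s_{\rm b}$, this is a first lower bound.

For large $N$ we also have $\hat s>s$ whenever $x_1\le N^{-1/2-2\eta}$ and $s_{\rm b}\ge1-N^{-1/2+\eta}$. By Lemma 3, the second condition fails with probability exponentially small in $N^{1+2\eta}$. So (20) gives a second lower bound, $N^{-m[1/2+2\eta+o(1)]}$.

Conversely, if $x_1>N^{-1/2+\eta}$ and $n<\ln^2N$, then $\hat s-s_{\rm b}=o(s-1)$. These conditions fail with probability at most $N^{-m[1/2-\eta+o(1)]}$. Combining this with (27) and letting $\eta\to0$ gives the right side of (6).

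It remains to pass from tails to densities. From (8),
$$p_N(s)\le\frac Ks\,\mathbb P(\hat s>s).$$
For the reverse bound we use a Stein identity, in the spirit of [18]. Apply (7) with $E=A$ and $G=\Theta(\hat s)$, where $\Theta$ is smooth, bounded and nondecreasing. Since $\operatorname{Tr}(AY)^2\le(N\hat s)^2$,
$$m\langle(\hat s-\bar a)\,\Theta(\hat s)\rangle\le\langle\hat s^2\,\Theta'(\hat s)\rangle.$$
Letting $\Theta$ tend to the unit step at $s$ gives
$$\frac{s^2p_N(s)}{m}\ge\big\langle(\hat s-\bar a)1_{\hat s>s}\big\rangle\ge\frac1N\,\mathbb P(\hat s>s)-\Big(1+\frac1\kappa\Big)\mathbb P\Big(\bar a>s-\frac1N\Big).$$
For $T=1$ the last probability vanishes when $N$ is large. For $T<1$ it is exponentially small in $N^2$ at fixed $s>1$. In the regime (6) it is at most $N^{-m[T^2z^2/(4r^2)+o(1)]}$, by Lemma 3. As $r<1$, it is negligible in each case. Thus $p_N(s)$ and $\mathbb P(\hat s>s)$ differ by at most a power of $N$, and Theorem 2 is proved. ∎

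### *Conclusion.–*

For equivalent channels of fixed transmission and $\beta=1,2,4$, we have obtained the large deviation functions of the Wigner time-delay. Above $s_*$, the barrier only stretches deviations from the mean by the factor $1/T$, including in the frozen phase. Below $s_*$, the density of eigenphases vanishes on an arc around the resonant value $\pi$, and a different large deviation function takes over.

Three problems are not treated here. (*i*) For unequal transmissions, $A$ is no longer a function of the eigenphases alone, and the reduction (12) does not apply. (*ii*) Our estimates have logarithmic accuracy and hold at fixed $T$. They give neither the prefactors nor the critical window around $s_*$, and they do not cover the crossover to the regime $NT\ll1$ of [9]. (*iii*) The crossover between symmetry classes, also raised in [5], is outside the model (1).
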